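# The Interactive Complexity of Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski and Singer proved that approximately maximizing a monotone submodular function takes $\Omega(\log n/\log\log n)$ rounds of value queries. We show that this barrier does not depend on the oracle. In our model the input is divided among players who know their own parts completely and may broadcast arbitrary messages. We consider combinatorial auctions with submodular bidders, maximizing one player's function over another player's matroid, and maximizing a sum of functions under a cardinality constraint.

Our main result is that in all three problems, an $r$-round $1/\alpha$-approximation on $n$ elements needs messages of $2^{n/(\alpha r)^{O(r)}}$ bits. This holds even when every input is a matroid rank function. In particular:

- A constant or polylogarithmic approximation takes $\Omega(\log n/\log\log n)$ rounds, even with messages of $2^{n^{0.99}}$ bits.
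- For matroid rank functions and polylogarithmic approximations, this number of rounds is optimal.

For auctions with submodular bidders, the previous lower bounds we know of apply to a single round.

The proof rests on a new family of matroids with exponentially many prescribed sets of low rank. Unlike in the construction of Balcan and Harvey, these sets may be dense and overlap heavily. We obtain them by adapting Razborov's approximation method for monotone circuits.

## 1 Introduction

This paper asks why submodular maximization is sequential. Balkanski and Singer [BS18] showed that $\tilde\Theta(\log n)$ rounds of parallel value queries are necessary and sufficient for a constant factor approximation under a cardinality constraint. Their hard function is an onion: the optimal solution lies under a sequence of layers, and a round of queries exposes only the outermost remaining one.

That argument relies on the weakness of value queries. The onion has a short description, so anyone who knows it can announce it in one message. In markets, crowdsourcing and distributed learning, queries are answered by agents who can do much more than report values. An agent can solve optimization problems over its own function or send a model of it. It is natural to hope that richer answers would save rounds.

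### 1.1 Interaction

We use the model of Dobzinski, Nisan and Oren [DNO14], which restricts the length of a message and nothing else.

**Definition.** *In an **$r$-round protocol with $c$-bit messages**, each player writes $c$ bits on a shared blackboard in each of $r$ rounds. A message may depend on the player's input, on earlier rounds, and on public and private coins. The output is determined by the blackboard and the public coins. The protocol obtains a $1/\alpha$-approximation if its expected value is at least $\mathtt{OPT}/\alpha$ on every input, where an infeasible output has value zero.*

We study three problems on a ground set $N$ of size $n$. All functions are monotone, submodular, and zero on the empty set.

- **Welfare.** Player $i$ holds $f_i$. Find disjoint sets $S_1,\dots,S_p$ maximizing $\sum_i f_i(S_i)$.
- **Matroid.** One player holds $f$ and the other holds a matroid. Find an independent set $S$ maximizing $f(S)$.
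- **Cardinality.** Player $i$ holds $f_i$. Find a set $S$ with $|S|\le k$ maximizing $\sum_i f_i(S)$.

### 1.2 The landscape of interaction in submodular optimization

An algorithm with low adaptivity is also a protocol, since the players can answer its queries. Polylogarithmically many rounds therefore give a $(1-1/e-\epsilon)$-approximation for all three problems [BRS19]. For Welfare, $r$ rounds with polynomial messages approximate the optimum within a factor $\tilde O(r\,n^{1/(r+1)})$, even for subadditive bidders [DNO14].

Lower bounds are scarcer. Those of [BS18, LLV20] concern value queries. Assadi [Ass17], building on [DNO14, ANRW15], proved that auctions need $\Omega(\log n/\log\log n)$ rounds. His hard valuations are maxima of additive functions (XOS) and are not submodular. For submodular bidders, Dobzinski, Ron and Vondrák [DRV22] ruled out one-round protocols; see also [Qiu26]. To our knowledge, a constant factor approximation in two rounds had not been excluded.

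*Does submodular maximization still need many rounds when the messages are arbitrary?*

### 1.3 Main result

We show that it does, already for matroid rank functions.

**Theorem.** *There is an absolute constant $C$ such that the following holds for all integers $r\ge1$, $\alpha\ge2$ and $n\ge(\alpha r)^{Cr}$. For each of Welfare, Matroid and Cardinality, restricted to matroid rank functions, every $r$-round protocol that obtains a $1/\alpha$-approximation has messages of more than $2^{n/(\alpha r)^{Cr}}$ bits.*

Thus, for any constant $\epsilon>0$, messages of $2^{n^{1-\epsilon}}$ bits lose a factor $n^{\Omega(1/r)}/r$ in $r$ rounds. A polylogarithmic approximation then takes $\Omega(\log n/\log\log n)$ rounds. By comparison, $2^n$ bits describe an entire matroid.

For matroid rank functions, $O(\log n/\log\log n)$ rounds with polynomial messages do give a polylogarithmic approximation. This follows from [DNO14] for Welfare, from [BS18, Corollary 1] for Cardinality, and from the next theorem for Matroid.

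**Theorem.** *For all integers $1\le r\le n$ and $\gamma\ge2$, Matroid with a rank function as its objective has an $(r+1)$-round protocol that obtains a $\frac1{32r\gamma}$-approximation with messages of $\mathrm{poly}(n)\cdot2^{O(n/\gamma^{r/2})}$ bits.*

For this problem the two theorems also determine the message length. It is $2^{n/\alpha^{\Theta(r)}}$, up to polynomial factors, whenever $r\ge2$ and $\alpha$ exceeds a large constant times $r^2$. We do not determine the constant in the exponent.

| Problem | Previous lower bound | This paper, arbitrary messages |
|---|---|---|
| Welfare | $2$ [DRV22] | $\Omega(\log n/\log\log n)$ |
| Matroid | $\Omega(\log n/\log\log n)$, value queries only [BS18] | $\Omega(\log n/\log\log n)$ |
| Cardinality | $\Omega(\log n/\log\log n)$, value queries only [BS18] | $\Omega(\log n/\log\log n)$ |

Table 1: Rounds needed for a constant factor approximation with submodular inputs.

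### 1.4 Consequences for oracles, learning and markets

The lower bound covers every query that a player can answer from its own input. This includes demand queries, exact gradients of continuous extensions, and learned surrogates. In Matroid one player holds the whole objective, so the bound covers every oracle for $f$.

Matroid rank functions are gross substitutes, so the hard markets have Walrasian equilibria. Even so, no price adjustment process reaches a constant fraction of the optimal welfare in $o(\log n/\log\log n)$ rounds. The same bound holds for approximating matroid intersection with rank oracles.

In Cardinality with $p$ players, one round gives a $1/p$-approximation: each player sends its best set and that set's value. Our instances have $p=10\alpha$. Improving on this trivial protocol by a factor of ten thus takes $\Omega(\log n/\log\log n)$ rounds, already with twenty players.

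### 1.5 Technical overview

**The matroids.** A player must not know which onion is the real one. Its function should therefore contain exponentially many candidate layers, each of low value. For XOS functions one can take a maximum over the candidates, but this destroys submodularity. Balcan and Harvey [BH11] construct matroids with many low-rank sets, provided that the sets are nearly disjoint. Nesting such families roughly squares the ground set at every level, which leaves room for only $O(\log\log n)$ levels. Reaching $\log n/\log\log n$ levels requires dense candidates, whose pairwise intersections are far larger than the rank of the whole matroid.

We assign costs to monotone formulas in the candidate sets. The rank of $S$ is the cheapest way to cover it by a formula of low degree together with single elements. As in Razborov's method [Raz85], a formula with many terms is simplified by adding a shorter term that it almost implies. In circuit lower bounds this step incurs a small error, whereas submodularity must hold exactly. Our key step is to define the cost through a *difference* of two product measures, which makes the simplification free. A quadratic term then pays for the elements lost when a conjunction is truncated to low degree.

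**Hardness.** Each player receives a tree of candidate onions. The real one is a path in this tree, and each step of the path is determined by how the sets of different players overlap. One round reveals the next step. It reveals almost nothing about the subtree below that step, because the sender did not know which subtree to describe. We formalize this with the round elimination argument of [ANRW15, Ass17].

### 1.6 Paper organization

Section 2 gives the protocol. Section 3 constructs the matroids, and Section 4 uses them to prove the lower bound. Appendix A discusses related work and the origins of the techniques.

## 2 The Interactive Complexity of Matroid Intersection is $O(\log n/\log\log n)$

This section treats Matroid when the objective is a rank function, and the bound in its title is for polylogarithmic approximations. The players hold rank functions $\rho_1,\rho_2$ and seek a large common independent set. The protocol adapts the down-sampling of [BS18], with each player discarding a crowded set in one step.

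### 2.1 Down-sampling by the players

**Protocol 1.** Run steps 1 and 2 in parallel for every guess $k\in[n]$ of $\mathtt{OPT}$, starting from $V_0=N$.

1. In round $t=1,\dots,r$, abandon the guess if $|V_{t-1}|<k/2$. Otherwise let $\lambda_t=4r|V_{t-1}|/k$. Player $i$ sends a set $A_i\subseteq V_{t-1}$ minimizing $\lambda_t\rho_i(A)-|A|$. Set $V_t=V_{t-1}\setminus(A_1\cup A_2)$.
2. In round $r+1$, for each $t$, public coins select $R_t\subseteq V_t$ by keeping each element independently with probability $1/(2\lambda_t)$. Player $i$ sends a basis $I_{i,t}$ of $R_t$ in its own matroid. The set $I_{1,t}\cap I_{2,t}$ is a candidate.
3. In round $r+1$, each player also lists its independent sets of size at most $n/\gamma^r$. The sets on both lists are candidates.

The output is the largest candidate.

**Lemma 1.** *In round $t$, $\rho_i(A_i)\le k/(4r)$, and every $T\subseteq V_t$ satisfies $|T|\le\lambda_t\rho_i(T)$.*

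*Proof.* Comparing $A_i$ with $\emptyset$ gives $\lambda_t\rho_i(A_i)\le|A_i|\le|V_{t-1}|$. Comparing it with $A_i\cup T$ gives $|T|\le\lambda_t(\rho_i(A_i\cup T)-\rho_i(A_i))\le\lambda_t\rho_i(T)$. ∎

### 2.2 The approximation guarantee

The next lemma is the standard correlation gap calculation (see [CVZ14]).

**Lemma 2.** $\mathbb E|I_{1,t}\cap I_{2,t}|\ge|V_t|/(4\lambda_t)$.

*Proof.* Let $g(y)=\mathbb E\rho_i(R)$, where $R$ keeps each element of $V_t$ with probability $y$. The derivative $g'(y)$ is at least the expected number of elements of $V_t$ outside the span of $R$. By Lemma 1, the span contains at most $\lambda_t\rho_i(R)$ elements of $V_t$. Hence $g'\ge|V_t|-\lambda_tg$, and so $g(y)\ge(1-e^{-\lambda_ty})|V_t|/\lambda_t$.

Since $|I_{1,t}\cap I_{2,t}|\ge\rho_1(R_t)+\rho_2(R_t)-|R_t|$, the claim follows from $2(1-e^{-1/2})-\frac12\ge\frac14$. ∎

**Theorem 3.** *Protocol 1 obtains a $\frac1{32r\gamma}$-approximation in $r+1$ rounds with messages of $\mathrm{poly}(n)\cdot2^{O(n/\gamma^{r/2})}$ bits.*

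*Proof.* Each list in step 3 has at most $(e\gamma^r)^{n/\gamma^r}$ sets, which gives the message length. If $\mathtt{OPT}\le n/\gamma^r$, that step finds an optimal solution.

Otherwise consider the guess $k=\mathtt{OPT}$. By Lemma 1, the $2r$ discarded sets contain at most $k/2$ elements of a fixed optimal solution in total. So the guess is never abandoned, and $|V_r|\ge k/2\ge n/(2\gamma)^r$. Some $t$ therefore has $|V_t|\ge|V_{t-1}|/(2\gamma)$. By Lemma 2, its candidate has expected size at least $k/(32r\gamma)$. ∎

Taking $\gamma=\lceil\log n\rceil$ and $r=\lceil2\log n/\log\gamma\rceil$ gives polynomial messages and a polylogarithmic approximation.

## 3 A Matroid Can Have Many Dense Sets of Low Rank

Fix sets $X_1,\dots,X_L\subseteq N$. For $J\subseteq[L]$ write $X_J=\bigcap_{j\in J}X_j$, with $X_\emptyset=N$. We construct a matroid in which every $X_j$ has low rank, while sets that meet each $X_J$ sparsely have nearly full rank.

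The construction has an integer parameter $h\ge1$ and a real parameter $q\in(0,1)$. Set
$$\kappa=6h^2/q,\qquad\delta=2^{-h-2}.$$
Call $J\subseteq[L]$ *small* if $|J|\le h$.

### 3.1 A cost for which closure is free

An *up-set* is a family $\mathcal A\subseteq2^{[L]}$ closed under supersets. Let $\langle J\rangle$ denote the up-set of all supersets of $J$.

Let $R$ and $R'$ be independent random subsets of $[L]$, each containing every index independently with probability $q$. Define
$$\mu(\mathcal A)=\Pr[R\in\mathcal A],\qquad\mu'(\mathcal A)=\Pr[R\cup R'\in\mathcal A],$$
$$\mathrm{cost}(\mathcal A)=3\mu'(\mathcal A)-\mu(\mathcal A)-\mu(\mathcal A)^2 .$$
On up-sets $\mu'\ge\mu$, so the cost is nonnegative. The empty family has cost $0$, the full family $2^{[L]}$ has cost $1$, and $\mathrm{cost}(\langle\{j\}\rangle)\le5q$. Since $\mu$ and $\mu'$ are measures, expanding the squares gives
$$\mathrm{cost}(\mathcal A\cup\mathcal B)+\mathrm{cost}(\mathcal A\cap\mathcal B)=\mathrm{cost}(\mathcal A)+\mathrm{cost}(\mathcal B)-2\mu(\mathcal A\setminus\mathcal B)\,\mu(\mathcal B\setminus\mathcal A).\tag{1}$$

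Following Rossman [Ros14], call an up-set $\mathcal A$ *closed* if it contains every small $J$ with $\Pr[R\cup J\notin\mathcal A]\le\delta$. The empty and full families are closed.

**Lemma 4.** *Every up-set is contained in a closed up-set of no larger cost.*

*Proof.* Suppose that $J\notin\mathcal A$ is small and $u:=\Pr[R\cup J\notin\mathcal A]\le\delta$. Replace $\mathcal A$ by $\mathcal A\cup\langle J\rangle$. This increases $\mu$ by exactly $q^{|J|}u$.

The set $R\cup R'$ contains each index independently with probability at most $2q$. Also, if $R\cup R'\cup J\notin\mathcal A$, then neither $R\cup J$ nor $R'\cup J$ is in $\mathcal A$. So $\mu'$ increases by at most $(2q)^{|J|}u^2$.

The term $-\mu^2$ does not increase. The cost therefore changes by at most
$$q^{|J|}u\,(3\cdot2^hu-1)\le0 .$$
Repeating this step ends in a closed up-set. ∎

### 3.2 Closed up-sets have few small minimal members

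The following is a weak form of the robust sunflower lemma [Ros14, ALWZ21]. We include its short proof.

**Lemma 5.** *For $1\le i\le h$, a closed up-set $\mathcal A$ has at most $\kappa^i$ minimal members of size $i$.*

*Proof.* Suppose it has more. Choose an inclusion-maximal set $I$ contained in more than $\kappa^{i-|I|}$ of these members. The empty set has this property, so $I$ exists, and necessarily $|I|<i$. Let $\mathcal F$ consist of the sets $J\setminus I$, where $J\supseteq I$ ranges over the minimal members of size $i$. By maximality of $I$, every set $T$ is contained in at most $\kappa^{-|T|}|\mathcal F|$ members of $\mathcal F$.

Let $\eta=q/(3h)$, so that $\eta\kappa=2h$. Let $\nu$ count the members of $\mathcal F$ inside a random set that contains each index independently with probability $\eta$. Then
$$\frac{\mathbb E[\nu^2]}{\mathbb E[\nu]^2}=\frac1{|\mathcal F|^2}\sum_{F,F'\in\mathcal F}\eta^{-|F\cap F'|}\le\frac1{|\mathcal F|}\sum_{F\in\mathcal F}\sum_{T\subseteq F}(\eta\kappa)^{-|T|}\le\Big(1+\frac1{2h}\Big)^h<2 .$$
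By Cauchy–Schwarz, $\Pr[\nu>0]\ge1/2$.

Since $(h+2)\eta\le q$, we can couple $R$ to contain the union of $h+2$ independent such random sets. Hence $\Pr[R\cup I\notin\mathcal A]\le2^{-h-2}=\delta$, and closedness gives $I\in\mathcal A$. But $I$ is a proper subset of a minimal member, a contradiction. ∎

### 3.3 The rank function

An up-set covers elements through its small members only:
$$\mathrm{cov}(\mathcal A)=\bigcup\{X_J:\ J\in\mathcal A,\ |J|\le h\}.$$
It suffices to take this union over the small minimal members. For a positive integer $k$, define
$$\rho(S)=\min_{\mathcal A\text{ closed}}\Big(\lceil k\cdot\mathrm{cost}(\mathcal A)\rceil+|S\setminus\mathrm{cov}(\mathcal A)|\Big).$$

**Theorem 6.** *Suppose that $|X_J|\le w$ whenever $|J|=h+1$, where $w\ge1$, and that $k\ge w\kappa^{5h}$. Then $\rho$ is the rank function of a matroid on $N$, and:*

1. *$\rho(N)\le k$, and $\rho(X_j)\le6qk$ for every $j$;*
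2. *$\rho(B)\ge0.9k$ for every set $B$ of size $k$ such that $|B\cap X_J|\le k(11\kappa)^{-|J|}$ for all nonempty small $J$.*

*Proof.* The function $\rho$ is integer-valued, $\rho(\emptyset)=0$, and adding an element increases $\rho$ by $0$ or $1$. To see that it is a rank function, it remains to prove submodularity.

Let $\mathcal A$ and $\mathcal B$ attain the minimum for $S$ and $T$. Put $A=\mathrm{cov}(\mathcal A)$ and $A'=\mathrm{cov}(\mathcal B)$. Checking each element separately shows that
$$|(S\cup T)\setminus(A\cup A')|+|(S\cap T)\setminus(A\cap A')|\le|S\setminus A|+|T\setminus A'|.\tag{2}$$

Suppose first that every small member of $\mathcal A$ lies in $\mathcal B$. Then $A\subseteq A'$. Using $\mathcal B$ for $S\cup T$ and $\mathcal A$ for $S\cap T$, inequality (2) gives $\rho(S\cup T)+\rho(S\cap T)\le\rho(S)+\rho(T)$. The case with $\mathcal A$ and $\mathcal B$ exchanged is the same.

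Otherwise each of the two families has a small member that the other lacks. In particular, neither is full. Take a small $J\in\mathcal A\setminus\mathcal B$. Since $\mathcal B$ is closed,
$$\mu(\mathcal A\setminus\mathcal B)\ge\mu(\langle J\rangle\setminus\mathcal B)=q^{|J|}\Pr[R\cup J\notin\mathcal B]\ge q^h\delta .$$
The same bound holds for $\mu(\mathcal B\setminus\mathcal A)$. As $q/2\ge3/\kappa$, we get
$$2k\,\mu(\mathcal A\setminus\mathcal B)\,\mu(\mathcal B\setminus\mathcal A)\ge\frac k8\Big(\frac q2\Big)^{2h}\ge w\kappa^{3h}\ge6w\kappa^{2h}.\tag{3}$$

Next we count the elements of $A\cap A'$ that $\mathcal A\cap\mathcal B$ fails to cover. Every element of $A\cap A'$ lies in $X_{J\cup J'}$ for some small minimal members $J\in\mathcal A$ and $J'\in\mathcal B$. The set $J\cup J'$ belongs to $\mathcal A\cap\mathcal B$. If it is small, the element is covered. If it is not, then $|X_{J\cup J'}|\le w$. By Lemma 5, each family has at most $2\kappa^h$ small minimal members. Therefore
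$$|(A\cap A')\setminus\mathrm{cov}(\mathcal A\cap\mathcal B)|\le4w\kappa^{2h}.\tag{4}$$

Apply Lemma 4 to $\mathcal A\cup\mathcal B$ and to $\mathcal A\cap\mathcal B$. This does not increase their costs and can only enlarge the sets they cover. Use the resulting closed up-sets for $S\cup T$ and $S\cap T$. The two ceilings add at most $2$, so (1)–(4) give
$$\rho(S\cup T)+\rho(S\cap T)\le\rho(S)+\rho(T)-6w\kappa^{2h}+4w\kappa^{2h}+2\le\rho(S)+\rho(T).$$

For property 1, the full family gives $\rho(N)\le k$. Lemma 4 applied to $\langle\{j\}\rangle$ gives $\rho(X_j)\le\lceil5qk\rceil\le6qk$, because $qk\ge1$.

For property 2, the full family contributes $k$ to the minimum defining $\rho(B)$. Any other closed $\mathcal A$ omits $\emptyset$, so by Lemma 5
$$|B\cap\mathrm{cov}(\mathcal A)|\le\sum_{i=1}^h\kappa^i\cdot k(11\kappa)^{-i}\le k/10 .$$
Since costs are nonnegative, $\rho(B)\ge0.9k$. ∎

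The number $L$ of sets appears nowhere in the hypotheses. The theorem also places no bound on the size of an intersection of up to $h$ of them.

## 4 The Interactive Complexity of Submodular Maximization is $\Omega(\log n/\log\log n)$

We first define a search problem that involves no set functions and show that it needs many rounds. Theorem 6 then turns its inputs into matroids.

### 4.1 A tree of onions

Fix integers $D,M\ge2$ and $k\ge1$, and let $n_t=D^{2t}k$.

**Types.** A player's input is called its *type*. The only type of height $0$ on a set $P$ of size $k$ is $P$ itself. For $t\ge1$, a random type of height $t$ on a set $P$ of size $n_t$ consists of:

- a uniformly random set $U\subseteq P$ of size $Dn_{t-1}$;
- a list of $M$ entries, independent given $U$. Each entry is a uniformly random subset of $U$ of size $n_{t-1}$, together with a random type of height $t-1$ on that subset.

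Call this distribution $\mathcal T_t(P)$. A type is thus an $M$-ary tree with a set $P_v$ at every node and a set $U_v\subseteq P_v$ at every internal node. The sets $X_v=P_v\setminus U_v$ are its *layers*.

**Instances.** An instance of height $t$ on $P$ gives each player $i$ a type and a hidden *target* $B_i$, which is the set at one of the leaves of that type. There are two families of instances. The *shared* family has a fixed number $p\le D$ of players. The *market* family has $G^t$ players at height $t$, where $G=D^2-D+1$.

At height $0$, every type and every target is $P$. At height $t\ge1$ we first draw a *layout*. It divides the players into teams, gives each team an inner set of size $n_{t-1}$, and gives each player a set $U_i$.

- **Shared layout.** Choose uniformly random disjoint sets $P',Q_1,\dots,Q_p\subseteq P$ with $|P'|=n_{t-1}$ and $|Q_i|=(D-1)n_{t-1}$. All players form one team, with inner set $P'$. Player $i$ has $U_i=P'\cup Q_i$.
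- **Market layout.** Partition $P$ uniformly at random into $Q,P'_1,\dots,P'_G$ with $|Q|=(D-1)n_{t-1}$ and $|P'_g|=n_{t-1}$. The players form $G$ fixed teams of equal size. Team $g$ has inner set $P'_g$, and its players have $U_i=P'_g\cup Q$.

Each team then independently draws an instance of height $t-1$ on its inner set, and each player keeps the target it has there.

Player $i$'s type has the set $U_i$ at its root, and its list is formed as follows. At an independent, uniformly random position $j_i\in[M]$, place the team's inner set and the player's type in the smaller instance. Fill the other $M-1$ positions with independent entries, drawn as in $\mathcal T_t(P)$ given $U_i$. We call these entries *decoys*.

**Lemma 7.** *In an instance of height $t\ge1$, each player's type has distribution $\mathcal T_t(P)$ and is independent of $j_i$.*

*Proof.* In both layouts $U_i$ is uniform, and given $U_i$ the inner set is a uniform subset of it. By induction on $t$, the entry at position $j_i$ is therefore distributed like a decoy. So the type has distribution $\mathcal T_t(P)$ conditioned on any value of $j_i$. ∎

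### 4.2 The round elimination lemma

In the search problem, a protocol outputs a set $S_i$ for each player. In the shared family these must all be the same set, of size at most $k$. In the market family they must be disjoint. The *score* is the average over the players of $|S_i\cap B_i|/k$.

Fix a family and a message length $c$. Let $s(t,r)$ be the largest expected score of an $r$-round protocol on a random instance of height $t$. Coins do not increase this maximum, since they can be fixed.

**Lemma 8.** *If instances of height $r+1$ have $p$ players, then $s(r+1,r)\le1/D+r\sqrt{pc/M}$.*

*Proof.* With no rounds, the output is fixed. At height $1$, each element lies in $B_i$ with probability $D^{-2}$. So $s(1,0)$ is at most $D^{-2}$ in the shared family and at most $1/G$ in the market family. Both are at most $1/D$. It remains to prove that, for $1\le t\le r$,
$$s(t+1,t)\le s(t,t-1)+\sqrt{pc/M}.$$

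Take a deterministic $t$-round protocol for height $t+1$. Fix a team $\Gamma$ and let $P'$ be its inner set. We use the following random variables.

- $Z$ consists of the layout, all positions $j_i$, and the types of the players outside $\Gamma$. For $i\in\Gamma$, let $Z_i=(U_i,P',j_i)$.
- $Y$ is the team's instance of height $t$, including its targets. Let $Y_i$ be player $i$'s type in it.
- $W_i$ is the list of decoys of player $i\in\Gamma$.
- $\Pi=(\Pi_i)_{i\in\Gamma}$ are the team's first-round messages.

The message $\Pi_i$ is a function of $(Z_i,Y_i,W_i)$. Given $(Z,Y)$, the lists $W_i$ are independent, and the distribution of $W_i$ depends only on $Z_i$.

*The first round says little about $Y$.* The facts just stated give $\mathrm H(\Pi\mid Y,Z)=\sum_i\mathrm H(\Pi_i\mid Y_i,Z_i)$. Also $\mathrm H(\Pi\mid Z)\le\sum_i\mathrm H(\Pi_i\mid Z_i)$. Hence
$$\mathrm I(Y;\Pi\mid Z)\le\sum_{i\in\Gamma}\mathrm I(Y_i;\Pi_i\mid Z_i).$$
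Let $E_1,\dots,E_M$ be the entries in player $i$'s list. By Lemma 7, they are independent given $U_i$, and $j_i$ is independent of the type. Therefore
$$\mathrm I(Y_i;\Pi_i\mid Z_i)\le\mathrm I(E_{j_i};\Pi_i\mid U_i,j_i)=\frac1M\sum_{j=1}^M\mathrm I(E_j;\Pi_i\mid U_i)\le\frac cM .$$
Now compare the true distribution of $(Z,\Pi,Y)$ with the one in which $Y$ and $\Pi$ are drawn independently given $Z$. By Pinsker's inequality, their total variation distance is at most $\sqrt{pc/M}$.

*Removing the first round.* We build a $(t-1)$-round protocol for height $t$, whose players take the roles of $\Gamma$. They draw $(Z,\Pi)$ from its true distribution with public coins. They identify their ground set with $P'$ and regard their own instance as $Y$. Given $Z$, the true $Y$ is a random instance of height $t$ on $P'$. The triple $(Z,\Pi,Y)$ therefore has the second of the two distributions above.

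Player $i$ then privately draws $W_i$ from its true conditional distribution given $(Z_i,Y_i,\Pi_i)$. If that event has probability zero, it chooses $W_i$ arbitrarily. In the true distribution, conditioning on $\Pi$ imposes a separate constraint on each $W_i$. So given $(Z,\Pi,Y)$, the true lists are independent and have exactly these conditional distributions. Adding the lists therefore does not increase the total variation distance.

The players take $\Pi$ as their first-round messages and run rounds $2,\dots,t$. All messages of players outside $\Gamma$ can be computed from $Z$ and the blackboard. The output is $(S_i\cap P')_{i\in\Gamma}$, which is feasible.

The team's average score lies in $[0,1]$. Its expectation in the original protocol is thus at most $s(t,t-1)+\sqrt{pc/M}$. Averaging over the teams completes the proof. ∎

### 4.3 From types to matroids

Given $r$, $\alpha$ and an integer $w$, set
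$$H=r+1,\qquad h=4H,\qquad q=\frac1{60\alpha H},\qquad\kappa=\frac{6h^2}q=5760\,\alpha H^3,$$
$$D=\kappa^{10},\qquad k=w\kappa^{5h},\qquad M=2^{\lfloor w/(6H^2)\rfloor}.$$
We assume $w\ge30H^2$ and use instances of height $H$. The ground set $N$ has size $D^{2H}k=wD^h$.

Each player derives a rank function $\rho_i$ from its own type. If every $h+1$ of its layers have at most $w$ common elements, then $\rho_i$ is the function that Theorem 6 gives for these layers. Otherwise $\rho_i\equiv0$. In both cases
$$\rho_i(N)\le k,\qquad\rho_i(X_v)\le\frac k{10\alpha H}\quad\text{for every layer }X_v\text{ of player }i.\tag{5}$$

**Lemma 9.** *For every player $i$, $\mathbb E[\rho_i(B_i)]\ge0.8k$.*

*Proof.* By Lemma 7, the type has distribution $\mathcal T_H(N)$. Expose it from the root down. Given everything exposed earlier, the set $P_v$ at a non-root node is a uniformly random $1/D$ fraction of its parent's set $U$. So it contains a fixed set $T$ with probability at most $D^{-|T|}$. For a set $J$ of non-root internal nodes, it follows that $\Pr[T\subseteq X_J]\le D^{-|J||T|}$. A union bound over the subsets $T$ of size $\lceil x\rceil$ of a fixed set $A$ gives
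$$\Pr\big[|A\cap X_J|>x\big]\le\left(\frac{e|A|D^{-|J|}}x\right)^{\lceil x\rceil}.\tag{6}$$

We first check the hypothesis of Theorem 6. Let $|J|=h+1$. The root's layer is disjoint from all other layers, so we may assume that $J$ omits the root. Apply (6) with $A=N$ and $x=w$. The base of the power is $e/D\le1/2$, so $|X_J|>w$ has probability at most $2^{-w}$.

Next we check the condition in property 2. Fix a leaf, condition on all sets along its path from the root, and let $B$ be the leaf's set. Let $1\le|J|\le h$. If $J$ contains a node $v$ of the path, then $B\cap X_J=\emptyset$, because $B\subseteq U_v$. Otherwise (6) remains valid under the conditioning. Apply it with $A=B$ and $x=k(11\kappa)^{-|J|}\ge w$. The base is $e(11\kappa/D)^{|J|}\le1/2$, so the condition fails with probability at most $2^{-w}$.

The tree has $M^H$ leaves and at most $M^H$ internal nodes. So we have considered at most $2M^{H(h+1)}\le2\cdot2^{5w/6}$ events. With probability at least $1-2\cdot2^{-w/6}\ge0.9$, none of them occurs. In that case Theorem 6 shows that every leaf set, including $B_i$, has rank at least $0.9k$. ∎

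We can now prove the main result.

**Theorem 10.** *There is an absolute constant $C$ such that the following holds for all integers $r\ge1$, $\alpha\ge2$ and $n\ge(\alpha r)^{Cr}$. For matroid rank functions, no $r$-round protocol with messages of at most $2^{n/(\alpha r)^{Cr}}$ bits obtains a $1/\alpha$-approximation for Welfare, Matroid or Cardinality. The hard instances have at most $(\alpha r)^{Cr}$, exactly $2$, and exactly $10\alpha$ players, respectively.*

*Proof.* Let $\Lambda=D^h=(5760\,\alpha H^3)^{40H}$. Since $\alpha r\ge2$, there is an absolute constant $C$ with $\Lambda^3\le(\alpha r)^{Cr}$. Take $w=\lfloor n/\Lambda\rfloor$, and make the remaining $n-w\Lambda$ elements loops in every matroid. We ignore these elements below.

From $n\ge\Lambda^3$ and $\Lambda\ge30H^2$ we get $w\ge30H^2$ and
$$\log_2M\ge\frac n{12H^2\Lambda}-1\ge\frac{2n}{\Lambda^2}-1\ge\frac n{\Lambda^2}+\log_2\Lambda .$$
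The message length therefore satisfies $c\le M/\Lambda$. In all three cases there are $p\le D^{2H}=\sqrt\Lambda$ players. A protocol for any of the three problems is also a protocol for the search problem, once we replace oversized or overlapping outputs by empty ones. By Lemma 8, its expected score is at most
$$\frac1D+r\Lambda^{-1/4}\le\frac1{10\alpha}.\tag{7}$$

For each player $i$, follow the path from the root of its type to its target. This partitions $N$ into three parts:

- the $H$ layers on the path, whose union has rank at most $k/(10\alpha)$ by (5);
- the sets $Q$ or $Q_i$ that the $H$ layouts place in its sets $U_i$, whose union we call $\hat Q_i$;
- the target $B_i$.

Consequently, every set $S$ satisfies
$$\rho_i(S)\le\frac k{10\alpha}+|S\cap\hat Q_i|+|S\cap B_i|.\tag{8}$$

**Welfare.** Use the market family, with $p=G^H$. The targets are disjoint, so $\mathbb E[\mathtt{OPT}]\ge0.8pk$ by Lemma 9. Every $\hat Q_i$ avoids all targets. Since $G\ge D^2(1-1/D)$, the number of elements outside the targets is
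$$pk\big((D^2/G)^H-1\big)\le pk\cdot\frac{2H}D\le\frac{pk}{10\alpha}.$$
The sets $S_i$ are disjoint, so this also bounds $\sum_i|S_i\cap\hat Q_i|$. Summing (8) and using (7), the protocol's expected value is at most $0.3pk/\alpha$.

**Matroid.** Use the shared family with $p=2$, and let $B$ be the common target. The objective is $\rho_1$, and the constraint is the matroid of $\rho_2$. Bases of $B$ in the two matroids have at least $\rho_1(B)+\rho_2(B)-k$ common elements. So $\mathbb E[\mathtt{OPT}]\ge0.6k$.

A feasible output $S$ has $|S|\le k$, and it contains a common independent set $I$ with $|I|=\rho_1(S)$. The sets $\hat Q_1$ and $\hat Q_2$ are disjoint, so every element outside $B$ lies in a path layer of at least one player. Hence $|I|\le2\cdot k/(10\alpha)+|S\cap B|$. By (7), the protocol's expected value is at most $0.3k/\alpha$.

**Cardinality.** Use the shared family with $p=10\alpha$ and budget $k$. The common target gives $\mathbb E[\mathtt{OPT}]\ge0.8pk$. The sets $\hat Q_i$ are pairwise disjoint, so $\sum_i|S\cap\hat Q_i|\le k=pk/(10\alpha)$. Summing (8) and using (7), the protocol's expected value is at most $0.3pk/\alpha$.

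In each case the expected value is less than $\mathbb E[\mathtt{OPT}]/\alpha$. So the protocol fails to obtain a $1/\alpha$-approximation on some instance. ∎

## Appendix

## A Additional Discussion of Related Work

### A.1 Related models

**Query models.** Li, Liu and Vondrák [LLV20] show that polynomially many rounds of value queries are needed to come very close to $1-1/e$. Chakrabarty, Chen and Khanna [CCK21] prove a polynomial round lower bound for exact matroid intersection with rank queries. These results concern high accuracy and a specific oracle. Ours concerns coarse approximations and arbitrary messages.

**Inputs with short descriptions.** Round lower bounds are known for unit-demand bidders [ANRW15] and for distributed maximum coverage [AK18]. In those problems a player's input has polynomial size, so the bounds apply only to restricted polynomial message lengths. Our matroids have exponentially long descriptions, as any lower bound against exponentially long messages requires.

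### A.2 Origins of the techniques

**Communication.** Round elimination goes back to [MNSW95]. The market layout, with one common set and many private ones, comes from [DNO14]. Hiding a smaller instance among independent decoys, and the simulation in Lemma 8, follow [ANRW15, Ass17]. The matroids of [BH11] were used against one-round protocols in [DRV22].

**Matroids.** The case $h=1$ of Theorem 6 is a version of the construction of [BH11], with weaker parameters. For dense sets, [AUV26, Theorem 1.3] gives a nonnegative submodular function whose values on polynomially many uniformly random sets are at most about half its mean. Our application needs a matroid, exponentially many sets, and an unbounded gap.

Approximating monotone functions by closed families of short terms is due to [Raz85, AB87]. The probabilistic notion of closure is from [Ros14], and passing to a spread subfamily is as in [ALWZ21]. The new ingredients are the signed cost of Lemma 4 and the proof that it turns these closed families into an exact rank function.
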